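# Sharp mesh-independent convergence rates of an interior penalty method for finite difference double obstacle problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The interior penalty method for a strongly monotone bounded Nonlinear Complementarity Problem (NCP) is known to converge at the rate $\mathcal O(\mu^{1/2})$ in the penalty parameter $\mu$. We improve this rate for NCPs generated by monotone finite difference schemes of mesh size $h$ for semilinear, uniformly elliptic double obstacle problems on convex domains. We assume Lipschitz coefficients, $C^3$ obstacles separated from each other and from the boundary data, and a nondegeneracy condition on the data. Neither strict complementarity nor regularity of the free boundary is required. Uniformly for small $h$, the error is $\mathcal O(\mu^{2/3}+(h\mu)^{1/2})$ in the maximum and energy norms, and the multiplier error is $\mathcal O(\mu^{1/2})$ in the discrete $L^1$ norm. Both bounds are attained. If the contact sets are also thick, the maximum error is $\mathcal O(\mu\log(1/\mu)+(h+\varepsilon_h^{1/2})\mu^{1/2})$, where $\varepsilon_h$ is the discretization error, and the logarithm cannot be removed.

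**Keywords:** Double obstacle problem, nonlinear complementarity problem, interior penalty method, mesh independence, convergence rate.

## 1. Introduction

Models in mechanics, stochastic games and finance often confine the solution of an elliptic equation between two given functions. For a bounded convex domain $\Omega\subset\mathbb R^d$, an elliptic operator $\mathcal L$ and obstacles $u_*<u^*$, this leads to the following problem.

**Problem 1.1.** *Find $u$ with $u=0$ on $\partial\Omega$ and $u_*\le u\le u^*$ such that $\mathcal Lu\le0$ where $u>u_*$, and $\mathcal Lu\ge0$ where $u<u^*$.*

A finite difference scheme of mesh size $h$ replaces $\mathcal L$ by a map $f:\mathbb R^n\to\mathbb R^n$, with $n$ of order $h^{-d}$, and the obstacles by vectors $b<c$. The result is a bounded NCP.

**Problem 1.2.** *Find $x,y\in\mathbb R^n$ such that*
$$f(x)+y\le0,\qquad x\le c,\qquad (x-c)^\top(f(x)+y)=0,$$
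$$b\le x,\qquad y\le0,\qquad y^\top(b-x)=0.$$

Power penalty methods for Problem 1.2 are analysed in [12, 14], but their solutions may violate the bounds. Wang [11], extending [13], studied an interior penalty method, whose solution $(x_\mu,y_\mu)$ is strictly feasible. His main result [11, Theorem 3.3] is that, for strongly monotone and continuously differentiable $f$, its Euclidean distance to the solution $(x^*,y^*)$ is at most $C\sqrt\mu$, where $C$ depends on $n$. His experiments show orders between $1/2$ and $1$ that vary with $n$.

For a fixed monotone linear complementarity problem the limiting behaviour is well understood. The order is $1$ under strict complementarity and $1/2$ otherwise [8, 10]. The first-order bound depends on the smallest positive gap and multiplier, which are not controlled under mesh refinement. In function spaces, Hansbo and Larson [4] recently proved an $H^1$ rate $\mu^{1/2}$ for the logarithmic barrier in the Signorini problem. For control constraints, Schiela and Weiser [9] obtained fast convergence of an interior method by assuming a strengthened form of strict complementarity. Keith, Qin and Reyes Rivas [5] proved sharp rates for Bregman proximal iterations for the obstacle problem, in a framework that excludes the logarithmic barrier. We know of no earlier mesh-independent rate better than $\mu^{1/2}$ for the method of [11].

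In this paper we prove such a rate and show that it is optimal. Under Assumptions A1–A3 below, which concern only the data, we obtain for small $h$ and $\mu$
$$\|x_\mu-x^*\|_\infty+\|D(x_\mu-x^*)\|_{2,h}\le C\big(\mu^{2/3}+\sqrt{h\mu}\big),\qquad \|y_\mu-y^*\|_{1,h}\le C\sqrt\mu .$$
Here $D$ is the discrete gradient, $\|\cdot\|_{p,h}$ is the discrete $L^p$ norm, and $C$ is independent of $h$ and $\mu$. The square root term in the error of $x_\mu$ thus disappears as the mesh is refined. The result concerns the discretized problems that motivate [11], rather than all strongly monotone maps. Some restriction is necessary, since the rate $\mu^{1/2}$ is exact for an example that violates only A3. On the other hand, our $f$ need not be differentiable or strongly monotone.

The main step is to bound both the size and the potential of the set of nodes at which gap and multiplier are simultaneously small. This is a discrete, maximum principle version of Caffarelli's estimate for the measure of a neighbourhood of the free boundary [2, 3], and the idea of truncating the derivatives of the solution comes from there. We also use Bernstein's technique, in the manner of Modica [7] and, for difference schemes, of Krylov [6].

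Section 2 describes the scheme and the penalty equation. Section 3 proves the estimates above, and Section 4 gives an almost linear rate for thick contact sets. In Section 5 we prove lower bounds for two test problems.

## 2. The interior penalty method

Let $E\subset\mathbb Z^d\setminus\{0\}$ be a finite set with $E=-E$ that contains the coordinate vectors, and let $R=\max_{e\in E}|e|$. The *neighbours* of $s\in h\mathbb Z^d$ are the points $s+he$, $e\in E$. Put $\Omega_h=\Omega\cap h\mathbb Z^d$ and $\rho(s)=\operatorname{dist}(s,\partial\Omega)$. We write $\partial\Omega_h$ for the set of lattice points outside $\Omega_h$ with a neighbour in $\Omega_h$, and $\Omega_h^\circ$ for the set of nodes of $\Omega_h$ with all neighbours in $\Omega_h$. Vectors in $\mathbb R^n$ are regarded as lattice functions vanishing outside $\Omega_h$. Define
$$D_ev(s)=\frac{v(s+he)-v(s)}h,\qquad Dv=(D_ev)_{e\in E},\qquad D^2v=(D_{e'}D_ev)_{e,e'\in E}.$$
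Given coefficients $a_e=a_{-e}$ and a function $H$, set
$$\mathcal Av=\frac1h\sum_{e\in E}a_eD_ev=-\frac12\sum_{e\in E}a_eD_{-e}D_ev,\qquad F(v)=-\mathcal Av+H(s,v,Dv).$$
We take $f(x)=F(x)|_{\Omega_h}$, $b=u_*|_{\Omega_h}$ and $c=u^*|_{\Omega_h}$. For $v\in C^3$ we have $F(v)=\mathcal Lv+\mathcal O(h)$, where
$$\mathcal Lv=-\frac12\sum_{e\in E}a_e\partial_e^2v+H\big(s,v,(\partial_ev)_{e\in E}\big),\qquad \partial_e=e\cdot\nabla .$$
Put $q_*=\mathcal Lu_*$ and $q^*=-\mathcal Lu^*$. Our assumptions are as follows.

**A1.** The $a_e$ are Lipschitz on $\mathbb R^d$ and $0<a_0\le a_e\le L$. The function $H(s,t,p)$ is nondecreasing in $t$, and
$$|H(s,t,p)-H(s',t',p')|\le L\big((1+|p|)|s-s'|+|t-t'|+|p-p'|\big).$$

**A2.** $u_*,u^*\in C^3(\mathbb R^d)$, $u_*<u^*$ on $\overline\Omega$, and $u_*<0<u^*$ on $\partial\Omega$.

**A3.** Every zero of $q_*$ in $\Omega$ lies on the boundary of an open ball in $\Omega$ on which $q_*<0$, and the same holds for $q^*$.

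Only values of $t$ between the obstacles matter, so terms such as $u^3$ are admissible after truncation. Upwind convection terms are also admissible. Hence A1 covers the operators of both experiments in [11], although the obstacles used there do not satisfy A2.

Assumption A3 holds if $q_*$ and $q^*$ have no zeros, as when $\mathcal L=-\Delta$, $\Delta u_*<0$ and $\Delta u^*>0$. It also holds if $q_*$ and $q^*$ are $C^2$ and have $0$ as a regular value. By Sard's theorem, smooth data therefore satisfy A3 after almost every constant shift of $H$.

After translating $c$ to $0$, the penalty equation of [11] reads $f(x_\mu)+y_\mu=\mu/x_\mu$, $b-x_\mu=\mu/y_\mu$, with componentwise division. In the original variables it asks for $b<x_\mu<c$ such that
$$f(x_\mu)=\lambda_\mu-\nu_\mu,\qquad \lambda_\mu:=\frac\mu{x_\mu-b}=-y_\mu,\qquad \nu_\mu:=\frac\mu{c-x_\mu}.\tag{1}$$
Likewise, Problem 1.2 is equivalent to $b\le x^*\le c$ together with
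$$f(x^*)\le0\ \text{ where }x^*>b,\qquad f(x^*)\ge0\ \text{ where }x^*<c,\qquad y^*=-\lambda,\tag{2}$$
where $\lambda=f(x^*)_+$. We also put $\nu=f(x^*)_-$. Here $t_\pm=\max(\pm t,0)$.

Throughout, $C$ and $\kappa$ are positive constants that depend only on the data, and "small" means below a threshold that depends only on the data. The mesh size $h$ is always small. We enlarge $L$ so that $|H(s,0,0)|\le L$ in $\Omega$ and $|(D_ea_e)_{e\in E}|\le L$. The substitution
$$(x,\,u_*,\,u^*,\,H)\mapsto\big(-x,\,-u^*,\,-u_*,\,-H(s,-t,-p)\big)$$
preserves the assumptions and exchanges the obstacles. This is what we mean by *symmetry*.

Let $\langle v,w\rangle=h^d\sum_{h\mathbb Z^d}vw$ and $\|v\|_{p,h}^p=h^d\sum_{h\mathbb Z^d}|v|^p$. For finitely supported $v$, summation by parts gives
$$\langle-\mathcal Av,\varphi\rangle=\frac12\sum_{e\in E}\langle D_ev,D_e(a_e\varphi)\rangle.\tag{3}$$

Our comparison arguments use the operator
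$$\mathcal Mv=-\mathcal Av-L|Dv|.$$
It is superadditive, positively homogeneous, and unchanged when a constant is added to $v$. It has two further properties.

**(M1)** If $v(s)\ge w(s)$, then $\mathcal M(v-w)(s)\le F(v)(s)-F(w)(s)$.

**(M2)** If $v-w$ is at least as large at $s$ as at its neighbours, then $\mathcal Mv(s)\ge\mathcal Mw(s)$.

The first follows from A1. For the second, note that $\mathcal M(v-w)(s)\ge(a_0/h-L)|D(v-w)(s)|\ge0$ and use superadditivity. In particular, if $v$ is a minimum of functions $w_i$ and $v(s)=w_i(s)$, then $\mathcal Mv(s)\ge\mathcal Mw_i(s)$.

**Lemma 2.1.** *Let A1 hold.*

(i) *There is a function $\beta\ge0$ on $\Omega_h\cup\partial\Omega_h$ with $\mathcal M\beta\ge1$ and $\kappa\rho\le\beta\le C(\rho+h)$ in $\Omega_h$.*

(ii) *If $v\le w$ on $\partial\Omega_h$, and $\mathcal Mv\le\mathcal Mw$ at each node of $\Omega_h$ where $v>w$, then $v\le w$ in $\Omega_h$.*

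*Proof.* (i) For a unit vector $\hat e$ let $\ell(s)=\hat e\cdot s-\min_{s'\in\overline\Omega}\hat e\cdot s'$ and $\varphi_{\hat e}=1-\exp(-k(\ell+Rh))$. Then $\varphi_{\hat e}\ge0$ on $\Omega_h\cup\partial\Omega_h$. Taylor's formula gives, in $\Omega_h$,
$$\mathcal M\varphi_{\hat e}\ge(a_0k^2-Ck)\exp(-k(\ell+Rh))-C(k)h .$$
This is at least $\kappa$ when $k$ is fixed large and $h$ is small. By convexity, $\min_{\hat e}\ell=\rho$ in $\Omega$. Hence a multiple of $\min_{\hat e}\varphi_{\hat e}$ has the required properties.

(ii) Otherwise $v-w-\tau\beta$ has a positive maximum at a node of $\Omega_h$ for some $\tau>0$. At that node $v>w$, while (M2) gives $\mathcal Mv\ge\mathcal Mw+\tau$. This is a contradiction. □

**Theorem 2.2.** *Let A1 and A2 hold and let $h$ be small. Then Problem 1.2 has a unique solution, and so does (1) for each $\mu>0$.*

*Proof.* The solutions of (2) are the fixed points of $x\mapsto\Pi(x-f(x))$, where $\Pi$ is the projection onto $[b,c]$. The same is true for (1) if $\Pi$ is instead the componentwise inverse of the increasing bijection $t\mapsto t-\mu/(t-b)+\mu/(c-t)$ from $(b,c)$ onto $\mathbb R$. Brouwer's theorem gives existence in both cases.

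If $x$ and $x'$ solve the same problem, then $f(x)\le f(x')$ wherever $x>x'$. By (M1) and Lemma 2.1(ii), $x\le x'$. Exchanging $x$ and $x'$ gives $x=x'$. □

## 3. Convergence

We first study $x^*$. To make both obstacles constant, put
$$m=u^*-u_*,\qquad U=x^*-u_*,\qquad \theta=U/m,\qquad \omega=\min(U,m-U).$$
Then $0\le\theta\le1$ on $\Omega_h\cup\partial\Omega_h$. Substituting $x^*=u_*+m\theta$ in $F$ gives
$$-\mathcal A\theta+G(s,\theta,D\theta)=\xi:=f(x^*)/m\quad\text{in }\Omega_h,\tag{4}$$
where
$$mG(s,t,p)=-\mathcal Au_*-t\mathcal Am-\sum_ea_e(D_em)p_e+H\Big(s,u_*+tm,\big(D_eu_*+tD_em+m(s+he)p_e\big)_e\Big).$$
For $s\in\Omega$ and $t\in[0,1]$, the function $G$ satisfies $|G|\le C(1+|p|)$ and the Lipschitz inequality of A1, with a constant independent of $h$. Also $mG(s,0,0)=q_*+\mathcal O(h)$. By (2), $\xi>0$ only where $\theta=0$, and $\xi<0$ only where $\theta=1$. Therefore
$$D_e\xi\,D_e\theta\le0\quad\text{in }\Omega_h^\circ.\tag{5}$$

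We now apply $D_e$ to (4). The product rule produces the terms $(D_ea_{e'})(s)\,(D_{-e'}D_{e'}\theta)(s+he)$. They are bounded by $C|D^2\theta(s)|$, because
$$(D_{-e'}D_{e'}\theta)(s+he)=(D_{-e'}D_{e'}\theta-D_{e'}D_e\theta-D_{-e'}D_e\theta)(s).$$
Consequently
$$|\mathcal AD_e\theta+D_e\xi|\le C(1+|D\theta|+|D^2\theta|)\quad\text{in }\Omega_h^\circ.\tag{6}$$

For $0<\sigma\le\infty$, let $\Phi_\sigma(t)=t^2$ if $|t|\le\sigma$ and $\Phi_\sigma(t)=2\sigma|t|-\sigma^2$ otherwise. Put $Z_\sigma=\sum_e\Phi_\sigma(D_e\theta)$. Let $\chi_\sigma(s)=1$ if $|D\theta|\le\sigma$ at $s$ and at all its neighbours, and $\chi_\sigma(s)=0$ otherwise. Since $\Phi_\sigma$ is convex, and quadratic on $[-\sigma,\sigma]$,
$$\mathcal A\Phi_\sigma(D_e\theta)\ge\Phi_\sigma'(D_e\theta)\,\mathcal AD_e\theta+a_0\chi_\sigma|DD_e\theta|^2 .$$
By (5), $\Phi_\sigma'(D_e\theta)D_e\xi\le0$. Summing over $e$ and using (6), we obtain
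$$\mathcal AZ_\sigma\ge a_0\chi_\sigma|D^2\theta|^2-C\min(\sigma,|D\theta|)\,(1+|D\theta|+|D^2\theta|)\quad\text{in }\Omega_h^\circ.\tag{7}$$
In particular, $Q:=|D\theta|^2=Z_\infty$ satisfies
$$\mathcal AQ\ge\tfrac12a_0|D^2\theta|^2-C(1+Q)\quad\text{in }\Omega_h^\circ.\tag{8}$$

**Lemma 3.1.** *Let A1 and A2 hold. There is $\kappa_0>0$ such that $\omega\ge\kappa_0$ on $\partial\Omega_h$ and at all nodes of $\Omega_h$ with $\rho\le\kappa_0$. Moreover,*
$$|D\theta|^2\le C\big(\min(\theta,1-\theta)+h^2\big)\quad\text{in }\Omega_h.\tag{9}$$

*Proof.* By A2 and Lemma 2.1(i), there is $C_1\ge L$ with $u_*\le C_1\beta$ in $\Omega_h$. Where $x^*>C_1\beta$ we have $f(x^*)\le0$, and so
$$\mathcal Mx^*\le f(x^*)-f(0)\le L\le\mathcal M(C_1\beta).$$
Hence $x^*\le C_1\beta$. By symmetry $|x^*|\le C(\rho+h)$, and the first assertion follows from A2.

Let $K=\max_{\Omega_h}Q/(\theta+h^2)$ be attained at $s$. By symmetry it suffices to bound $K$. If $s\notin\Omega_h^\circ$, then $|x^*|\le Ch$ at $s$ and its neighbours, and $\theta(s)\ge\kappa$. Thus $K\le C$.

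Suppose that $s\in\Omega_h^\circ$. All quantities below are evaluated at $s$. We have
$$\mathcal A\theta\le C(1+|D\theta|).\tag{10}$$
Indeed, if $\theta<1$ this follows from (4) and $\xi\ge0$, while if $\theta=1$ then $\mathcal A\theta\le0$. Multiplying (10) by $h$ and separating the positive and negative differences, we find for small $h$ that
$$|D\theta|\le C\Big(\max_e(D_e\theta)_-+h\Big).$$
Since $|D\theta|\ge\sqrt K\,h$, either $K\le C$ or there is an $e$ with $D_e\theta\le-\kappa|D\theta|<0$.

Consider the second case. The function $Q-K\theta$ attains its maximum over $\Omega_h$ at $s$. Together with the convexity of $|\cdot|^2$, this gives
$$-2|D\theta||D^2\theta|\le D_eQ\le KD_e\theta\le-\kappa K|D\theta|,$$
so $|D^2\theta|\ge\kappa K/2$. Maximality also gives $\mathcal AQ\le K\mathcal A\theta$. Since $Q\le2K$, (8) and (10) yield $K^2\le C(1+K^{3/2})$. Hence $K\le C$. □

By (9), $|D\theta|\le C$ in $\Omega_h$. Moreover, $\sqrt{\theta+h^2}$ and $\sqrt{1-\theta+h^2}$ change by at most $Ch$ between neighbouring nodes of $\Omega_h$. We combine this with a Hopf-type argument to exploit A3.

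**Lemma 3.2.** *Let A1–A3 hold. There is a constant $0<\gamma\le\frac12\min_{\overline\Omega}m$ such that, at every node of $\Omega_h$:*

(i) *if $U\le\gamma$, then $\rho\ge\gamma$ and $F(u_*)\ge2\gamma$, and the symmetric statement holds for $u^*$;*

(ii) *if $\omega\le\gamma$ and $|f(x^*)|\le\gamma$, then $|D^2\theta|\ge\kappa$.*

*Proof.* We claim that, for some $\gamma_0>0$ and all small $h$, $U\le\gamma_0$ implies $q_*\ge\gamma_0$. If not, there are mesh sizes $h_j\to0$, with solutions $x_j^*$, and nodes $s_j\to s_0$ such that $\theta_j(s_j)\to0$ and $q_*(s_0)\le0$. Lemma 3.1 gives $s_0\in\Omega$. By A3, or by continuity if $q_*(s_0)<0$, there is a ball $B=B(\bar s,r)$ with $\overline B\subset\Omega$, $s_0\in\partial B$ and $q_*<0$ in $B$.

Put $\psi=\exp(-k|s-\bar s|^2)-\exp(-kr^2)$. For $\tau>0$ we have, on $\overline B$,
$$\mathcal L(u_*+\tau\psi)\le q_*+\tau\Big(-\frac12\sum_ea_e\partial_e^2\psi+L|(\partial_e\psi)_e|+L\psi\Big).$$
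For large $k$ the bracket is negative on $r/2\le|s-\bar s|\le r$. On the closed inner ball $q_*$ is negative. We can therefore fix $\tau$ so that $\mathcal L(u_*+\tau\psi)<0$ and $u_*+\tau\psi<u^*$ on $\overline B$. For large $j$ it follows that $F(u_*+\tau\psi)<0$ at the nodes of $B$.

The function $v=u_*+\tau\psi-x_j^*$ can be positive only at nodes of $B$. At such a node $f(x_j^*)\ge0$, so $\mathcal Mv<0$ by (M1). Lemma 2.1(ii) gives $v\le0$, that is, $\tau\psi\le m\theta_j$.

On the other hand, following lattice paths from $s_j$, we get from (9) that
$$\theta_j(s)\le C\big(\theta_j(s_j)+h_j^2+|s-s_j|^2\big)$$
at nodes near $s_0$. Letting $j\to\infty$ gives $\tau\psi(s)\le C|s-s_0|^2$ near $s_0$. This is impossible, since $\psi(s_0)=0$ and $\nabla\psi(s_0)\ne0$. The claim is proved.

Part (i) now holds for all small $\gamma$ and $h$. In (ii) we may assume $U\le\gamma$. By (4) and (9),
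$$m\mathcal A\theta=mG-f(x^*)\ge\gamma_0-C(\sqrt\gamma+h)\ge\gamma_0/2$$
for small $\gamma$ and $h$. Since $|\mathcal A\theta|\le C|D^2\theta|$, (ii) follows. □

Define the sets
$$S=\{s\in\Omega_h:|f(x^*)(s)|\le\gamma\},\qquad T(t)=\{s\in S:\omega(s)\le t\}.$$
For small $t$, the set $T(t)$ consists of the nodes at which strict complementarity fails or nearly fails. The next lemma is the key to the rate.

**Lemma 3.3.** *Let A1–A3 hold. For each $t\ge0$ there is a function $w_t$ on $\Omega_h\cup\partial\Omega_h$ such that*
$$0\le w_t\le C(\sqrt t+h),\qquad \mathcal Mw_t\ge\mathbf 1_{T(t)}\ \text{ in }\Omega_h .$$
*Furthermore, $h^d\,\#T(t)\le C(\sqrt t+h)$.*

*Proof.* If $t>\gamma$, take $w_t=\beta$; the counting bound is then trivial. Let $t\le\gamma$. By Lemma 3.2, $T(t)\subset\Omega_h^\circ$. By (9), we can choose $\sigma=C_1(\sqrt t+h)$ so that $\chi_\sigma=1$ on $T(t)$.

Put $Z=Z_\sigma+\sigma Q$. Since $|D\theta|\le C$ and $|\Phi_\sigma'|\le2\sigma$, we have $0\le Z\le C\sigma$ in $\Omega_h$ and $|DZ|\le C\sigma|D^2\theta|$ in $\Omega_h^\circ$. By (7), (8) and Lemma 3.2(ii), we get in $\Omega_h^\circ$
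$$\mathcal M(-Z)=\mathcal AZ-L|DZ|\ge\kappa_1\mathbf 1_{T(t)}+\tfrac12a_0\sigma|D^2\theta|^2-C\sigma(1+|D^2\theta|)\ge\kappa_1\mathbf 1_{T(t)}-C_2\sigma .$$
Hence, for a suitable $C_3$, the function $w'=\sigma(C_2\beta+C_3)-Z$ satisfies
$$\sigma\le w'\le C\sigma\ \text{ in }\Omega_h,\qquad \mathcal Mw'\ge\kappa_1\mathbf 1_{T(t)}\ \text{ in }\Omega_h^\circ .$$

It remains to treat the nodes next to the boundary. Choose $C_4$ so that $C_4\sigma\beta\ge w'$ at all nodes with $\rho\ge\gamma$, and in particular on $T(t)$. For small $h$ we have $C_4\sigma\beta\le\sigma\le w'$ on $\Omega_h\setminus\Omega_h^\circ$. Let $w=\min(w',C_4\sigma\beta)$ in $\Omega_h$ and $w=0$ elsewhere.

On $T(t)$ we have $w=w'$, so $\mathcal Mw\ge\kappa_1$ by (M2). At any other node of $\Omega_h$, either $w=C_4\sigma\beta$, or $w=w'$ and the node is in $\Omega_h^\circ$. In both cases (M2) gives $\mathcal Mw\ge0$. Thus $w_t=w/\kappa_1$ has the required properties.

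Finally, (3) with $\varphi=1$ and the choice of $L$ give $\langle\mathcal Mw,1\rangle\le0$. Outside $\Omega_h$, the function $\mathcal Mw$ vanishes except at the $\mathcal O(h^{1-d})$ points of $\partial\Omega_h$. There $\mathcal Mw\ge-C\sigma/h$, because $w\le C\sigma h$ at their neighbours. Therefore $\kappa_1h^d\,\#T(t)\le C\sigma$. □

For $0<\tau\le1$, let $J$ be the least nonnegative integer with $4^J\tau\ge\max_{\overline\Omega}m$. Then
$$\frac{\mathbf 1_S}{\omega+\tau}\le\sum_{j=0}^J\frac{4^{1-j}}\tau\,\mathbf 1_{T(4^j\tau)}.\tag{11}$$
By Lemma 3.3, the function $W_\tau=\sum_{j=0}^J4^{1-j}\tau^{-1}w_{4^j\tau}$ satisfies
$$\mathcal MW_\tau\ge\frac{\mathbf 1_S}{\omega+\tau},\qquad 0\le W_\tau\le C\big(\tau^{-1/2}+h/\tau\big).\tag{12}$$

Let $\Lambda=\{s\in\Omega_h:U(s)=0\}$. Let $\Lambda^\circ$ be the set of nodes of $\Lambda$ with all neighbours in $\Lambda$, and put $\Gamma=\Lambda\setminus\Lambda^\circ$. At a node of $\Omega_h\setminus\Lambda$, either $U=m$ or $f(x^*)=0$. By (9), each node of $\Gamma$ has a neighbour with $0<U\le Ch^2$, and this neighbour lies in $T(Ch^2)$. Thus (11) and the counting bound of Lemma 3.3 give
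$$\Big\|\frac{\mathbf 1_{\Omega_h\setminus\Lambda}}{U+\tau}\Big\|_{1,h}\le C\big(\tau^{-1/2}+h/\tau\big),\qquad h^d\,\#\Gamma\le Ch.\tag{13}$$

We also need a bound of Lewy–Stampacchia type for the approximate multiplier.

**Lemma 3.4.** *Let A1–A3 hold and let $\mu$ be small. Then $\lambda_\mu\le C$ in $\Omega_h$, and $\lambda_\mu\le\lambda+C\sqrt\mu$ on $\Lambda^\circ$.*

*Proof.* The function $P=\max(F(u_*),\gamma)$ is bounded and Lipschitz on $\Omega$, uniformly in $h$. On $\Lambda^\circ$ we have $P=F(u_*)=\lambda$ by Lemma 3.2(i). It therefore suffices to prove $\lambda_\mu(s_0)\le P_0+C\sqrt\mu$ for each $s_0\in\Omega_h$, where $P_0=P(s_0)$.

Put $V=x_\mu-u_*$. We may assume $V(s_0)\le\mu/\gamma$, as otherwise $\lambda_\mu(s_0)<\gamma$. Let $s$ minimize $V+\sqrt\mu\,|\cdot-s_0|^2$ over $\Omega_h\cup\partial\Omega_h$, and put $r=|s-s_0|$. Then $V(s)\le\mu/\gamma$. Hence $s\in\Omega_h$ and $\nu_\mu(s)\le C\mu$.

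By (M2), $\mathcal M(-V)(s)\ge-C\sqrt\mu$. By (1) and A1, at $s$,
$$\lambda_\mu=f(x_\mu)+\nu_\mu\le F(u_*)-\mathcal M(-V)+LV+C\mu\le P_0+C(r+\sqrt\mu).$$
It follows that
$$V(s_0)\ge V(s)+\sqrt\mu\,r^2\ge\frac\mu{P_0}-C\mu(r+\sqrt\mu)+\sqrt\mu\,r^2\ge\frac\mu{P_0}-C\mu^{3/2}.$$
Since $\lambda_\mu=\mu/V$, the assertion follows for small $\mu$. □

We can now prove the main result.

**Theorem 3.5.** *Let A1–A3 hold. There are positive constants $h_0$, $\mu_0$ and $C$, depending only on the data, such that for all $h\le h_0$ and $\mu\le\mu_0$,*
$$\|x_\mu-x^*\|_\infty+\|D(x_\mu-x^*)\|_{2,h}\le C\big(\mu^{2/3}+\sqrt{h\mu}\big),\tag{14}$$
$$\|y_\mu-y^*\|_{1,h}\le C\sqrt\mu.\tag{15}$$

*Proof.* Put $\eta=x_\mu-x^*$ and $\delta=\mu^{2/3}+\sqrt{h\mu}$. Then
$$\mu(\sqrt\delta+h)\le2\delta^2,\qquad \mu/\delta\le\mu^{1/3},\qquad \delta\le2\sqrt\mu.\tag{16}$$

**Step 1. The maximum norm.** Let $\tau>0$. At a node where $\eta>\tau$ we have $x^*<c$, so $f(x^*)\ge0$. There (M1) and (1) give
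$$\mathcal M\eta\le f(x_\mu)-f(x^*)\le\frac\mu{\omega+\tau}-|f(x^*)|.\tag{17}$$
Take $\tau=\delta$. For small $\mu$, the right-hand side of (17) is negative outside $S$. By (12) it is therefore at most $\mathcal M(\delta+\mu W_\delta)$. Lemma 2.1(ii), (12) and (16) yield
$$\eta\le\delta+\mu W_\delta\le\delta+C\mu(\sqrt\delta+h)/\delta\le C\delta .$$
By symmetry, $\|\eta\|_\infty\le C\delta$.

**Step 2. The energy norm.** From (3), A1 and Step 1,
$$\tfrac14a_0\|D\eta\|_{2,h}^2\le\langle f(x_\mu)-f(x^*),\eta\rangle+C\delta^2=\langle\lambda_\mu-\lambda,\eta\rangle+\langle\nu_\mu-\nu,-\eta\rangle+C\delta^2 .$$
By symmetry it is enough to bound $\langle\lambda_\mu-\lambda,\eta\rangle$. We distinguish three sets of nodes.

- Outside $\Lambda$ we have $\lambda=0$ and $\lambda_\mu\eta\le\mu\eta_+/(U+\eta_+)\le C\mu\delta/(U+\delta)$. By (13), these nodes contribute at most $C\mu(\sqrt\delta+h)$.
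- On $\Gamma$ we have $(\lambda_\mu-\lambda)\eta\le\lambda_\mu\eta=\mu$. By (13), the contribution is at most $C\mu h$.
- On $\Lambda^\circ$ we have $\lambda\ge2\gamma$, and Lemma 3.4 gives $(\lambda_\mu-\lambda)\eta=\mu(1-\lambda/\lambda_\mu)\le C\mu^{3/2}$.

By (16), the total is at most $C\delta^2$. This proves (14).

**Step 3. The multiplier.** Put $g=\lambda_\mu-\lambda=y^*-y_\mu$. Let $\zeta=(1-U/\gamma)_+$ in $\Omega_h$ and $\zeta=0$ elsewhere. By (9) and Lemma 3.2(i), $|D\zeta|\le C$. Hence (3) gives
$$|\langle\mathcal Av,\zeta\rangle|\le C\|Dv\|_{2,h}\qquad(v\in\mathbb R^n).\tag{18}$$
Where $\zeta>0$ we have $c-x^*\ge\gamma$, so $\nu=0$ and, by Step 1, $\nu_\mu\le C\mu$. At these nodes
$$g=-\mathcal A\eta+X,\qquad |X|\le C(\mu+|\eta|+|D\eta|).$$
By (14) and (18), $\langle|X|,\zeta\rangle\le C\delta$ and $|\langle g,\zeta\rangle|\le C\delta$.

We claim that, where $\zeta>0$,
$$g_+\le\mathcal A\eta_-+|X|+Y,\qquad Y:=\min\big(g_+,\,C_1\eta_+/h^2\big),\tag{19}$$
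with $C_1=L\,\#E$. To see this, write $-\mathcal A\eta=\mathcal A\eta_--\mathcal A\eta_+$. If $\eta<0$ at the node, then $x^*>b$, so $g=\lambda_\mu>0$; also $\mathcal A\eta_+\ge0$. If $\eta\ge0$, then $\mathcal A\eta_-\ge0$ and $-\mathcal A\eta_+\le C_1\eta_+/h^2$. In both cases (19) follows.

Next we estimate $Y$. Since $g_+\le\lambda_\mu\le C$ and $\lambda_\mu\eta_+\le\mu$,
$$Y\le C\min(1,\sqrt\mu/h)\le C\mu/\tau,\qquad \tau:=\mu+h\sqrt\mu .$$
Outside $\Lambda$ we also have $Y\le\lambda_\mu\mathbf 1_{\{\eta>0\}}\le\mu/U$, and hence $Y\le C\mu/(U+\tau)$. On $\Lambda^\circ$, Lemma 3.4 gives $Y\le C\sqrt\mu$. Using (13) outside $\Lambda$ and on $\Gamma$, we obtain
$$\|Y\|_{1,h}\le C\mu\big(\tau^{-1/2}+h/\tau\big)+Ch\mu/\tau+C\sqrt\mu\le C\sqrt\mu .$$

Since $|D\eta_-|\le|D\eta|$, (14), (18) and (19) give $\langle g_+,\zeta\rangle\le C\sqrt\mu$. Therefore
$$\langle|g|,\zeta\rangle=2\langle g_+,\zeta\rangle-\langle g,\zeta\rangle\le C\sqrt\mu .$$
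Finally, at nodes of $\Omega_h$ with $\zeta<1/2$ we have $U>\gamma/2$, so $0<g=\lambda_\mu\le C\mu$. This proves (15). □

For fixed $h$, (14) and (15) contain the estimate of [11, Theorem 3.3] for these problems. To make the penalty error $\mathcal O(h^2)$, a square root bound calls for $\mu=h^4$, whereas (14) shows that $\mu=h^3$ is enough.

Inequality (17) does not use A3. Taking $\tau=\sqrt\mu$ in it and comparing $\eta$ with $\sqrt\mu(1+\beta)$, we see that A1 and A2 alone imply
$$\|x_\mu-x^*\|_\infty\le C\sqrt\mu.\tag{20}$$

## 4. Convergence for thick contact sets

Theorem 3.5 allows contact sets of measure zero. When the contact sets are thick, the rate is almost linear. We use the following assumption on the solution $u$ of Problem 1.1.

**A4.** There are $M\ge1$ and $r_0>0$ with the following property. If $\psi\in\{u_*,u^*\}$, $s\in\Omega$, $0<r\le r_0$ and $|u(s)-\psi(s)|\le r^2$, then $u=\psi$ on a ball $B(\bar s,r)\subset\Omega$ with $|\bar s-s|\le Mr$.

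For example, A4 holds if the contact sets satisfy a uniform interior cone condition and $|u-\psi|\ge\kappa\operatorname{dist}(\cdot,\{u=\psi\})^2$. This is the local behaviour at regular free boundary points of the classical obstacle problem [3].

**Theorem 4.1.** *Let A1–A4 hold and put $\varepsilon_h=\max_{\Omega_h}|x^*-u|$. For small $h$ and $\mu$,*
$$\|x_\mu-x^*\|_\infty\le C\Big(\mu\log\frac1\mu+\big(h+\sqrt{\varepsilon_h}\big)\sqrt\mu\Big),$$
*where $C$ depends only on the data, $M$ and $r_0$.*

*Proof.* Let $r_h=C_0(h+\sqrt{\varepsilon_h})$, where $C_0$ is a large constant. For each $t\ge0$ we shall construct a function $\tilde w_t$ with
$$0\le\tilde w_t\le C(t+r_h^2),\qquad \mathcal M\tilde w_t\ge\mathbf 1_{T(t)}-C\,\mathbf 1_{\Omega_h\setminus S}.\tag{21}$$
Put $r=\max(\sqrt t,r_h)$. If $r>\min(1,r_0/3)$, take $\tilde w_t=\beta$. Assume from now on that $r\le\min(1,r_0/3)$. For large $C_0$ we then have $\varepsilon_h\le\min(\gamma,r^2)$ and $Rh\le r/2$.

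Let $s\in T(t)$. By symmetry suppose $U(s)\le r^2$, so that $(u-u_*)(s)\le(3r)^2$. By A4, $u=u_*$ on a ball $B(\bar s,3r)\subset\Omega$ with $|\bar s-s|\le3Mr$. At the nodes of this ball, $U\le\varepsilon_h$.

We show that $U=0$ in $B(\bar s,2r)$ by the usual nondegeneracy argument (compare [1, 3]). Fix $\kappa_2>0$ so that $\mathcal M(\kappa_2|\cdot-s'|^2)\ge-\gamma$ in $\Omega_h$ for all $s'\in\Omega$. Suppose $U(s')>0$ at a node $s'\in B(\bar s,2r)$. Then $U-\kappa_2|\cdot-s'|^2$ has a positive maximum over the nodes of $B(\bar s,3r)$, at some node $s''$. Since $\kappa_2|s''-s'|^2<\varepsilon_h$, we have $|s''-s'|\le r/2$ for large $C_0$. The neighbours of $s''$ thus lie in $B(\bar s,3r)$, and (M2) gives $\mathcal MU(s'')\ge-\gamma$. But $f(x^*)(s'')=0$, so (M1) and Lemma 3.2(i) give $\mathcal MU(s'')\le-2\gamma$. This is a contradiction.

Consequently the nodes within distance $r$ of $\bar s$ lie in $\Lambda^\circ$. There $f(x^*)\ge2\gamma$, so none of them belongs to $S$.

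Choose one such centre $\bar s$ for each node of $T(t)$, and define
$$\varphi_{\bar s}=r^2\big(1-\exp(-k|\cdot-\bar s|^2/r^2)\big).$$
Take first $k$ and then $C_0$ large, so that $h/r$ is small. Taylor's formula gives $\mathcal M\varphi_{\bar s}\ge\kappa_3$ where $r\le|\cdot-\bar s|\le(3M+1)r$, and $\mathcal M\varphi_{\bar s}\ge-C$ where $|\cdot-\bar s|\le r$.

Let $w$ be the minimum of all the $\varphi_{\bar s}$ and the constant $r^2(1-\exp(-k(3M+1)^2))$. On $T(t)$ the minimum is attained by some $\varphi_{\bar s}$. By (M2), $\mathcal Mw\ge\kappa_3$ on $T(t)$, $\mathcal Mw\ge0$ on $S$, and $\mathcal Mw\ge-C$ in $\Omega_h$. Hence $\tilde w_t=w/\kappa_3$ satisfies (21).

Now put $\tilde W_\tau=\sum_{j=0}^J4^{1-j}\tau^{-1}\tilde w_{4^j\tau}$. By (11) and (21), there is a constant $C_1$, independent of $\tau$, such that
$$\mathcal M\tilde W_\tau\ge\frac{\mathbf 1_S}{\omega+\tau}-\frac{C_1}\tau\mathbf 1_{\Omega_h\setminus S},\qquad 0\le\tilde W_\tau\le C\big(J+1+r_h^2/\tau\big).$$
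Take $\tau=(C_1+1)\mu/\gamma+r_h\sqrt\mu$. Then $\mathcal M(\tau+\mu\tilde W_\tau)$ dominates the right-hand side of (17), both in $S$ and outside $S$. Lemma 2.1(ii) gives $x_\mu-x^*\le\tau+\mu\tilde W_\tau$. Since $J\le C\log(1/\mu)$, the theorem follows by symmetry. □

## 5. Test problems

In both tests $\Omega=(-1,1)^d$, $H=0$, $u^*=1+|s|^2$, and $\mathcal A$ is the standard $(2d+1)$-point Laplacian. Thus $f$ is a symmetric positive definite linear map and also satisfies the hypotheses of [11]. The lower bounds are proved analytically, for small $h$ and $\mu$.

**Test 1.** Let $d\ge1$, let $1/h$ be an integer, and take
$$u_*=-s_1^2-\sum_{i=2}^d\big(|s_i|-\tfrac12\big)_+^4 .$$
Here $q_*\ge2$ and $q^*=2d$, so A1–A3 hold. The solution is $x^*=y^*=0$.

The vector $\varphi=\prod_i\cos(\pi s_i/2)$ is an eigenvector of $f$, with eigenvalue in $(0,d\pi^2/4]$. Testing (1) with $\varphi$ and using $\nu_\mu\le2\mu$, we get
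$$\langle\lambda_\mu,\varphi\rangle\le C\|x_\mu\|_{1,h}+C\mu.\tag{22}$$
Let $\delta=\mu^{2/3}+\sqrt{h\mu}$. There are at least $\kappa h^{-d}(\sqrt\delta+h)$ nodes with $|s_1|\le\sqrt\delta$ and $|s_i|\le\frac12$ for $i\ge2$. At these nodes $\varphi\ge\kappa$ and, by (14), $\lambda_\mu\ge\kappa\mu/\delta$. Since $\delta^2\le2\mu(\sqrt\delta+h)$, it follows that $\langle\lambda_\mu,\varphi\rangle\ge\kappa\delta$. By (22),
$$\|x_\mu-x^*\|_{1,h}\ge\kappa\big(\mu^{2/3}+\sqrt{h\mu}\big).$$
The same lower bound follows in the maximum norm and, by the discrete Poincaré inequality, in the energy norm. So (14) is sharp in every dimension and for every relation between small $h$ and $\mu$.

Now take instead $u_*=-\sum_{i=1}^d(|s_i|-\frac12)_+^4$. Then A1 and A2 hold, A3 fails, and again $x^*=0$. By (20), $\lambda_\mu\ge\kappa\sqrt\mu$ on $[-\frac12,\frac12]^d$. Hence (22) gives $\|x_\mu-x^*\|_{1,h}\ge\kappa\sqrt\mu$. Assumption A3 therefore cannot be dropped from Theorem 3.5.

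**Test 2.** Let $d=1$, let $1/(2h)$ be an integer, and take $u_*=\frac34-s^2$. Then
$$x^*=u=u_*+\big(|s|-\tfrac12\big)_+^2$$
at the nodes. The multiplier $\lambda$ equals $2$ for $|s|<\frac12$, $1$ for $|s|=\frac12$, and $0$ otherwise. Assumptions A1–A4 hold with $\varepsilon_h=0$. Suppose $h\le\sqrt\mu$, and write $t=s-\frac12$ and $\eta=x_\mu-x^*$.

Let $\varphi=\sin(2\pi t)$ for $0\le t\le\frac12$, and $\varphi=0$ elsewhere. At $t=0$ we have $\eta>0$ and $-\mathcal A\varphi<0$. At the other nodes of $\Omega_h$, $|\mathcal A\varphi|\le4\pi^2$. Hence
$$\langle\lambda_\mu-\nu_\mu,\varphi\rangle=\langle\eta,-\mathcal A\varphi\rangle\le C\|\eta\|_\infty .$$
By (20), $\nu_\mu\le C\mu$, and $\lambda_\mu\ge\kappa\mu/t^2$ for $t\ge\mu^{1/4}$. Summing over the nodes with $\mu^{1/4}\le t\le\frac14$ gives
$$\|x_\mu-x^*\|_\infty\ge\kappa\mu\log(1/\mu).$$
Thus the logarithm in Theorem 4.1 is necessary.

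The same test shows that (15) is attained. Each closed interval of length $\sqrt\mu$ contains at least $\sqrt\mu/(2h)$ nodes. If $\|y_\mu-y^*\|_{1,h}<\sqrt\mu/2$, then each of the intervals $-4\sqrt\mu\le t\le-3\sqrt\mu$ and $-2\sqrt\mu\le t\le-\sqrt\mu$ contains a node with $\lambda_\mu\ge1$. At these two nodes, $V=x_\mu-u_*$ lies in $(0,\mu]$.

By Lemma 3.4, the second difference $\mathcal AV=2-\lambda_\mu+\nu_\mu$ is bounded. It follows that $V\le C\mu$ for $\sqrt\mu\le t\le2\sqrt\mu$. On this interval $\lambda_\mu\ge\kappa$ and $\lambda=0$. In either case, therefore,
$$\|y_\mu-y^*\|_{1,h}\ge\kappa\sqrt\mu .$$

## 6. Conclusions

For finite difference double obstacle problems satisfying A1–A3, the sharp mesh-independent rate of the interior penalty method is $\mu^{2/3}+\sqrt{h\mu}$ in the maximum and energy norms. The multiplier converges at the sharp rate $\sqrt\mu$ in the discrete $L^1$ norm. Under the further thickness assumption A4, the maximum error is $\mathcal O(\mu\log(1/\mu))$ as long as $h^2+\varepsilon_h\le\mu$. The proofs rely on a uniform grid and smooth obstacles. They do not cover unstructured meshes, obstacles with kinks, or fully nonlinear second-order operators.
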